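# The Price of a Noisy Counterexample in Learning Nested Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line learning of nested differences of a fixed number $K\ge2$ of concepts from an intersection-closed class, when $N$ counterexamples are noisy. Learners are deterministic and use nested differences as hypotheses. Let $d$ be the VC-dimension of the class and $m$ the mistake bound of the Closure Algorithm. For large $d$ and $m\ge d^{3K}$ we show that the optimal mistake bound, in the worst case over such classes, is
$$m+dN+m\cdot\min\{d,\ (d^KN/m)^{2/(K+1)}\}$$
up to a factor polylogarithmic in $m$. We also show that in a general bound of the form $RN+O(m)$ the best possible $R$ is $\Theta(\min\{m,d^K\})$, although $R=O(d)$ is possible with an additive term $O(dm)$. Thus a learner cannot in general be optimal both without noise and under heavy noise.

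## 1 Introduction and preliminaries

Auer [2] proved two results on learning nested differences with noise. In the PAC model his algorithm tolerates a malicious noise rate of order $\epsilon/d$, whatever the number $K$ of shells. In the on-line model his algorithm makes at most $2mN+Km$ mistakes, so that a noisy counterexample is charged in terms of $m$ and not of $d$. His matching lower bound uses linear sub-spaces, for which $d=m$. In general $m$ can be arbitrarily larger than $d$, and for a single shell Auer and Cesa-Bianchi [3] obtained the bound $m+(d+1)N$. One might therefore expect that $O(m+dN)$ mistakes suffice for every fixed $K$.

We show that this is false already for two shells, and that for $K\ge4$ it can be wrong by a factor of order $d$. Section 2 constructs the hard classes. Section 3 gives algorithms which match the lower bounds. Throughout, the constants in $O$, $\Omega$ and $\Theta$ may depend on $K$, $\log$ has base 2, and $[n]=\{1,\dots,n\}$.

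### 1.1 The learning model

We use the model of [1, 2]. In each trial the learner proposes a hypothesis $H\subseteq X$ and may receive a counterexample $(x,l)$, where $l\in\{+,-\}$ and $l\ne H(x)$. The counterexample is correct if $l=C(x)$ for the target $C$, and noisy otherwise. $\mathrm{MB}(A,\mathcal C,N)$ is the largest number of counterexamples which algorithm $A$ can receive if at most $N$ of them are noisy for some target in $\mathcal C$. All algorithms are deterministic.

### 1.2 Intersection-closed classes

An intersection-closed class $\mathcal C$ contains $\emptyset$, $X$, and all intersections of its members. The closure $\mathrm{CL}(S)$ is the smallest member containing $S$. We call $x_1,\dots,x_h$ a *chain* if $x_a\notin\mathrm{CL}(\{x_1,\dots,x_{a-1}\})$ for all $a$. The Closure Algorithm proposes the closure of the positive examples seen so far, so its noise-free mistake bound is the maximal length of a chain.

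For $2\le d\le m$, a *$(d,m)$-class* is an intersection-closed class with VC-dimension at most $d$ and no chain longer than $m$.

**Lemma 1.1 ([10])** *In a $(d,m)$-class every $S\subseteq X$ has a basis $\mathrm{Bas}(S)\subseteq S$ of at most $d$ points with $\mathrm{CL}(\mathrm{Bas}(S))=\mathrm{CL}(S)$.*

(If $S$ is infinite, first replace it by a longest chain in $S$.)

### 1.3 Nested differences

The nested difference with shells $C_1,\dots,C_K\in\mathcal C$ is
$$\langle C_1,\dots,C_K\rangle=C_1\setminus(C_2\setminus\cdots(C_{K-1}\setminus C_K)).$$
These sets form the class $\mathcal C^{(K)}$, and $\mathcal C^{(*)}=\bigcup_K\mathcal C^{(K)}$. Let $\ell_i=+$ for odd $i$ and $\ell_i=-$ for even $i$. For the target we may assume $X=C_0\supseteq C_1\supseteq\dots\supseteq C_{K+1}=\emptyset$. Then the points of $C_i\setminus C_{i+1}$ have label $\ell_i$.

**Lemma 1.2 ([2, Lemma 1.4])** *If a non-empty set of positive examples and a set of negative examples have the same closure, then no member of $\mathcal C^{(*)}$ is consistent with both sets.*

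A counterexample $(x,l)$ to $\langle H_1,\dots,H_K\rangle$ has *type* $i$ if $i$ is the least index with $x\notin H_i$, where $H_0=X$ and $H_{K+1}=\emptyset$. Then $l=\ell_i$, which gives the following fact.

**Fact 1.3** *If $H_{i-1}\subseteq C_{i-1}$, then every correct counterexample of type $i$ lies in $C_i$.*

The quantity we study is
$$\mathrm{OPT}_K(d,m,N)=\max_{\mathcal C}\ \min_A\ \mathrm{MB}(A,\mathcal C^{(K)},N).$$
Here $\mathcal C$ ranges over the $(d,m)$-classes and $A$ over the algorithms with hypotheses in $\mathcal C^{(*)}$. The algorithm may know $N$, and neither its running time nor its number of shells is restricted.

Two bounds are known from [2, Theorems 3.1 and 3.2]. Algorithm XInclusionExclusion makes at most $(2N+K)m$ mistakes. For $d\ge K$, linear sub-spaces give $\mathrm{OPT}_K(d,m,N)=\Omega(dN)$.

## 2 Lower bounds for on-line learning with noise

A noisy example can mislead the learner about the shell to which many correct examples belong. Our adversary uses this effect once for every shell. Most of its counterexamples are explained by the innermost shell of the target. A small fraction of the time periods is passed on to the next shell outwards, a small fraction of these is passed on again, and so on. Only the periods which reach the first shell contain noise.

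Different targets pass on different periods. Hence few shells contain examples from many periods, and this keeps the chains of the class short.

**Theorem 2.1** *Fix $K\ge2$. Let $d$ be sufficiently large, $m\ge d^{3K}$, $N\ge0$, and $\gamma=(d^KN/m)^{2/(K+1)}$. Then*
$$\mathrm{OPT}_K(d,m,N)=\Omega\big(m+dN+m\cdot\min\{d,\ \gamma/\log^2d\}\big).$$

For example, let $N=\lfloor m/d\rfloor$, so that $m+dN=O(m)$. The lower bound is then $\Omega(md^{2/3}/\log^2d)$ for $K=2$ and $\Omega(md)$ for $K\ge4$.

The next theorem loses no logarithmic factor and needs no gap between $d$ and $m$.

**Theorem 2.2** *For all integers $K\ge2$ and $G\ge1$ there is a $c>0$ such that the following holds for all sufficiently large $d$ and all $m\ge d$. There is a $(d,m)$-class $\mathcal C$ such that, if $A$ uses hypotheses from $\mathcal C^{(*)}$ and $\mathrm{MB}(A,\mathcal C^{(K)},N)\le RN+Gm$ for all $N$, then*
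$$R\ge c\cdot\min\{m,d^K\}.$$

Thus, as long as the additive term is $O(m)$, the coefficient $2m$ in Auer's bound has the optimal order even for VC-dimension $m^{1/K}$. Larger additive terms are covered by the following corollary.

**Corollary 2.3** *For each $K\ge2$ there is a $c>0$ such that, for sufficiently large $d$, $m\ge d^{3K}$ and $1\le G\le cd$, there is a $(d,m)$-class on which every bound $RN+Gm$ as in Theorem 2.2 has*
$$R=\Omega\left(\frac{d^K}{G^{(K-1)/2}\log^{K+1}d}\right).$$

**Proof.** By Theorem 2.1 there is a $c_1\ge1$ such that $\mathrm{OPT}_K(d,m,N)\ge2Gm$ whenever $c_1G\le d$ and $\gamma\ge c_1G\log^2d$. Take $N=\lceil m(c_1G\log^2d)^{(K+1)/2}/d^K\rceil$ and use $R\ge Gm/N$. □

**Remark 2.4** *For $G=cd$ the coefficient $R$ is still $\Omega(d^{(K+1)/2}/\log^{K+1}d)$. For $G=6Kd$, Theorem 3.2 achieves $R=6d$. So the optimal coefficient drops by a power of $d$ when the additive term grows by a constant factor.*

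### 2.1 Construction of the hard classes

The periods to be passed on are given by the following set system.

**Lemma 2.5** *Let $g,p,q$ be positive integers such that $q\ge2$ and $g$ divides $q$. Put $n=gpq$ and $u=pq/g$. Assume that either*

(i) *$p=1$ and $\Delta=\lceil g^2(\ln g+3)\rceil$, or*

(ii) *$g=p^2$ and $\Delta=\lceil5g^2\ln q\rceil$.*

*Then there are sets $E(\mathbf j)\subseteq[n]$, $\mathbf j\in[q]^p$, of size at most $\Delta$ with the following properties.*

1. *Every $Z\subseteq[n]$ of size $pq$ is disjoint from $E(\mathbf j)$ for fewer than $u$ vectors $\mathbf j$.*
2. *If $Z\subseteq[n]$ and for each $s\in Z$ there is a $\mathbf j$ with $E(\mathbf j)\cap Z=\{s\}$, then $|Z|\le q$.*

**Proof.** Form each $E(\mathbf j)$ by $\Delta$ independent uniform draws from $[n]$. Property 1 fails with probability at most
$$\binom n{pq}\binom{q^p}u\left(1-\frac1g\right)^{\Delta u}\le(eg)^{pq}\binom{q^p}u e^{-\Delta pq/g^2}.$$
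In case (i) this is at most $(2/e^2)^q<1$, and Property 2 holds because there are only $q$ sets.

In case (ii) we have $\binom{q^p}u\le q^{q}$, so the probability is at most $(e/q^3)^{pq}<1/2$. If Property 2 fails, it fails for a set of size $q+1$. Then each of $q+1$ different sets $E(\mathbf j)$ avoids $q$ prescribed points. Since $n\le q^3$, this has probability at most
$$\big(nq^p(1-q/n)^\Delta\big)^{q+1}\le q^{(3-4p)(q+1)}<1/2.\qquad\square$$

**Lemma 2.6** *With the parameters of Lemma 2.5, let $K\ge2$, $L\ge gq$ and $T=Ln^{K-1}$. There is a $(3K^2q,\,7KT/g)$-class $\mathcal C$ on which every algorithm with hypotheses in $\mathcal C^{(*)}$ can be forced to make $T$ mistakes, for a target in $\mathcal C^{(K)}$ and with at most $(\Delta/n)^{K-1}T/q$ noisy counterexamples.*

**Proof.** We define the class, describe the adversary, and then bound the length of chains and the VC-dimension.

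*Time.* For $1\le i\le K$ cut the times $1,\dots,T$ into intervals of length $Ln^{i-1}$, called *$i$-epochs*. The 1-epochs are also called *blocks*. For $i\ge2$ an $i$-epoch consists of $n$ $(i-1)$-epochs, its *parts*, which are numbered $1,\dots,n$. It is also cut into $p$ *phases* of $n/p$ consecutive parts. A block has one phase, namely itself.

*The domain.* A *move* is a triple in $[q]\times\{+,-\}\times\{0,1\}$. Its first entry is its *owner* and its second entry is its *label*. The domain $X$ consists of all sequences of $t$ moves, $1\le t\le T$.

Such a point lies at time $t$ and has the owner and label of its last move. Its *stem* is its prefix formed by the moves in earlier blocks. A sequence of $T$ moves is a *play*. We write $x\preceq\omega$ if $x$ is a prefix of $\omega$.

*The class.* Fix a play $\omega$. The *winner* of a phase is the $j\in[q]$ which owns the fewest moves of $\omega$ in this phase, the smallest such $j$ in case of a tie. The winner owns at most a fraction $1/q$ of these moves.

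We call the $K$-epoch *open*. A part of an epoch $Q$ is open if $Q$ is open and the number of the part is in $E(\mathbf j)$, where $\mathbf j\in[q]^p$ lists the winners of the phases of $Q$.

The *level* of a point $x$ is the least $\lambda$ such that the $\lambda$-epoch containing $x$ is open. Let $j$ be the winner of that phase of this $\lambda$-epoch which contains $x$. We set $f_\omega(x)=0$ if the stem of $x$ is not a prefix of $\omega$. Otherwise we set
$$f_\omega(x)=\begin{cases}\lambda&\text{if $x$ has label $\ell_\lambda$ and its owner is not $j$,}\\ \lambda&\text{if $x$ has label $\ell_\lambda$, $\lambda\ge2$ and $x\preceq\omega$,}\\ \lambda-1&\text{in all other cases.}\end{cases}\tag{1}$$
The shells of $\omega$ are $C_i^\omega=\{x:f_\omega(x)\ge i\}$, $1\le i\le K$. Their nested difference $C^\omega$ classifies $x$ as $\ell_{f_\omega(x)}$. The class $\mathcal C$ consists of $\emptyset$, $X$, and all intersections of shells of plays.

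We note a consequence of (1).

(∗) *Let $x$ and $x'$ have the same stem, owner and label, and let $x'\in C^\omega_i$ and $x\notin C^\omega_i$. Then their level is $i\ge2$, their owner is the winner $j$ in (1), $x'\preceq\omega$, and $x\not\preceq\omega$.*

*The adversary.* Let $v$ be a sequence of fewer than $T$ moves, and consider its $4q$ extensions by one move. They have the same stem and the same level $\lambda$. A shell $C_i^\omega$ contains all of them or none, unless $i=\lambda$. If $i=\lambda$, it omits all extensions with label $\ell_{\lambda-1}$, and at least one of the two extensions with label $\ell_\lambda$ and owner $j$.

So a shell contains all positive extensions if and only if it contains all negative ones, and these two sets have the same closure. By Lemma 1.2 some extension, with its label, is a counterexample to the current hypothesis. The adversary starts with the empty sequence, gives such a counterexample, and continues from it.

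After $T$ trials this produces a play $\omega$, and we take $C^\omega$ as the target. By (1) a counterexample is noisy only if it lies in an open block and is owned by the winner of this block. There are at most $\Delta^{K-1}$ open blocks. Hence at most $\Delta^{K-1}L/q=(\Delta/n)^{K-1}T/q$ counterexamples are noisy.

*The length of chains.* Let $x_1,\dots,x_h$ be a chain, $h\ge2$. For each $a\ge2$ choose a shell $C^{\omega_a}_{i_a}$ which contains $x_1,\dots,x_{a-1}$ but not $x_a$. Put $\omega^*=\omega_h$ and disregard $x_h$ from now on. The stems of all other points are prefixes of $\omega^*$.

At most $2qT/L\le2T/g$ points are the first in the chain with their block, owner and label. To every other point $x_a$ we can apply (∗). Thus its stem is a prefix of $\omega_a$, its level under $\omega_a$ is $i_a\ge2$, and its owner wins its phase of the $i_a$-epoch under $\omega_a$. We charge $x_a$ to this epoch.

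Fix an $i$-epoch $Q$. We show that at most $7|Q|/g$ points are charged to it. Let $\mathbf j_a$ and $\mathbf j^*$ be its vectors of winners under $\omega_a$ and $\omega^*$. If $x_a$ is charged to $Q$, then $Q$ is open under $\omega_a$. So for every $x_b$ charged to $Q$ we have:

- If $b\le a$, the number of the part containing $x_b$ is not in $E(\mathbf j_a)$. Otherwise the level of $x_b$ under $\omega_a$ would be less than $i$.
- If $b<a$ and $x_b$ has the same phase and owner as $x_a$, then $x_b\preceq\omega_a$, by (1).

Divide the charged points into $pq$ groups by phase and owner, and let $x_a$ be the last chain element of a group. The other elements are prefixes of $\omega_a$ owned by the winner of their phase. So the group has at most $|Q|/(pq)+1\le2|Q|/(pq)$ elements.

Moreover, $\omega_a$ and $\omega^*$ agree before the latest block which the group meets. So all but $L+1$ elements of the group are prefixes of $\omega^*$. In total, at most $pq(L+1)\le2|Q|/g$ charged points are not prefixes of $\omega^*$.

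Now go through the charged points in the order of the chain. Call a point *late* if it and its charged predecessors meet at least $pq$ parts of $Q$. The points which are not late lie in fewer than $pq=n/g$ parts. Hence at most $|Q|/g$ of them are prefixes of $\omega^*$, and there are at most $3|Q|/g$ of them altogether.

For late points $x_a$, the set $E(\mathbf j_a)$ avoids the first $pq$ parts met. By Property 1, fewer than $u$ different vectors $\mathbf j_a$ occur. If $x_a$ lies in phase $r$, then $\mathbf j_a$ agrees with $\mathbf j^*$ in the first $r-1$ entries, and its $r$-th entry is the owner of $x_a$.

So either $x_a$ lies in one of the $p$ groups given by $\mathbf j^*$, or its group is determined by the first entry in which $\mathbf j_a$ differs from $\mathbf j^*$. Thus there are at most $(p+u)\cdot2|Q|/(pq)\le4|Q|/g$ late points.

Summing over all epochs gives $h\le1+2T/g+7(K-1)T/g\le7KT/g$.

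*The VC-dimension.* Let $S$ be shattered, $|S|\ge3$. Every $x\in S$ has a *witness*, a shell which contains $S\setminus\{x\}$ but not $x$. Any two points of $S$ lie in a common shell, so one of their stems is a prefix of the other. Let $v$ be the longest stem and $B$ the block following it.

Suppose three points of $S$ in $B$ have the same owner and label. By (∗) any two of them are prefixes of a common play, so the shortest is a prefix of the other two. This contradicts (∗) for the witness of the shortest. Hence at most $4q$ points of $S$ lie in $B$.

The witnesses of all other points belong to plays extending $v$. For $2\le i\le K$ let $Q$ be the $i$-epoch containing $B$. Let $S_i$ consist of the points of $S$ in those parts of $Q$ which precede the part containing $B$. We show that $|S_i|\le(K+4)q$, and may assume $|S_i|\ge2$. Let $x\in S_i$ have witness $C_k^\omega$ and level $\lambda$ under $\omega$. Then $k\ge\lambda$.

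*Case 1: $\lambda\ge i$.* All points in $Q$ have level at most $\lambda$. So $k=\lambda$, and every other $x'\in S_i$ has level $\lambda$ and $f_\omega(x')=\lambda$.

If the label of $x$ is not $\ell_\lambda$, then $x$ is the only point of $S_i$ with its label. This happens for at most two points. Otherwise $x$ is owned by the winner of its phase of the $\lambda$-epoch. Among the points of $S_i$ with this owner and phase, it is then the only one which is not a prefix of $v$. We count these points.

- If $\lambda>i$, the phase contains all of $Q$. This gives at most $q$ points.
- If $\lambda=i$ and the phase contains $B$, we again get at most $q$ points.
- If $\lambda=i$ and the phase ends before $B$, its winner is determined by $v$. This gives at most $p-1$ points.

So Case 1 applies to at most $2q+p+1\le4q$ points.

*Case 2: $\lambda<i$.* The part of $Q$ containing $x$ is open. All winners inside this part are determined by $v$. Therefore $f_{\omega'}(x)=f_\omega(x)<k$ for every play $\omega'$ extending $v$ in which this part is open.

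Consider all points of Case 2 with the same $k$. For the witness of any one of them, $Q$ and the part of this point are open. The parts of the other points are not open, because these points lie in the witness. So the points lie in different parts, and by Property 2 there are at most $q$ of them. Thus Case 2 applies to at most $Kq$ points.

Altogether $|S|\le4q+(K-1)(K+4)q\le3K^2q$. □

### 2.2 Proof of Theorems 2.1 and 2.2

In both proofs we choose $g,p,q$ such that
$$3K^2q\le d\quad\text{and}\quad7Kqn^{K-1}\le m.\tag{2}$$
We then take the largest integer $L$ with $7KLn^{K-1}/g\le m$. By (2), $L\ge gq$, so Lemma 2.6 gives a $(d,m)$-class with
$$gm/(14K)\le T\le gm.$$

For Theorem 2.2 use case (i) with $g=28KG$, and let $q$ be the largest multiple of $g$ satisfying (2). With constants depending on $K$ and $G$, we have $q^K=\Omega(\min\{m,d^K\})$. The adversary forces $T\ge2Gm$ mistakes with $N=O(T/q^K)$ noisy counterexamples. Hence $RN\ge T/2$ and $R=\Omega(q^K)$.

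For Theorem 2.1 we treat the three terms separately. The term $dN$ is the bound from [2].

For the term $m$, let the domain be the non-empty binary strings of length less than $m$. As concepts take the domain itself and, for each string, the set of its non-empty prefixes. This is a $(2,m)$-class. An adversary at string $v$ contradicts the hypothesis on $v0$. It moves to $v0$ if the counterexample is positive and to $v1$ otherwise. This forces $m-1$ mistakes without noise.

For the last term let $c\le1/(6K^2)$ be a small constant, and let $p$ be the largest integer with $p^2\le c\min\{d,\gamma/\log^2d\}$. If $p=0$, the term is $O(m)$. Otherwise use case (ii) with $g=p^2$, and let $q$ be the largest multiple of $g$ with $3K^2q\le d$. Then $q\ge d/(6K^2)$, and (2) holds because $n\le q^3$ and $m\ge d^{3K}$.

Since $\Delta/n\le7p\ln q/q$, the number of noisy counterexamples is at most
$$\left(\frac{7p\ln q}q\right)^{K-1}\frac{gm}q=O\left((g\log^2d)^{(K+1)/2}\,\frac m{d^K}\right)=O\big(c^{(K+1)/2}N\big).$$
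This is at most $N$ if $c$ is small enough. The number of mistakes is $\Omega(gm)$, as required. □

## 3 On-line algorithms matching the lower bounds

We use three algorithms, for small, large and intermediate $N$.

The first, shown in Figure 1, keeps a set $S_i$ of counterexamples for each shell. A counterexample of type $i+1$ may indicate that the $i$-th shell is too large. After a batch of such counterexamples the algorithm deletes a basis of $S_i$.

```
Start with S_1 = ... = S_K = ∅. In each trial:
1. Propose <CL(S_1), ..., CL(S_K)>.
2. If the counterexample has type i ≤ K, add its point to S_i.
3. If it completes a batch of type i ≥ 2, delete Bas(S_{i-1}) from S_{i-1}.
A batch of type i ≤ K consists of 2d successive counterexamples of type i.
A batch of type K+1 consists of one counterexample of type K+1.
```
Figure 1: Algorithm BatchDeletion.

**Theorem 3.1** *For every $(d,m)$-class $\mathcal C$, $K\ge1$ and $N\ge0$,*
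$$\mathrm{MB}(\mathrm{BatchDeletion},\mathcal C^{(K)},N)\le2Km+(2d+1)(2d)^{K-1}N.$$

Together with Auer's bound this shows that Theorem 2.2 is tight up to a constant factor for every fixed $G\ge2K$.

The second algorithm is a weighted vote assembled from standard techniques (see Section 3.3).

**Theorem 3.2** *For every $(d,m)$-class $\mathcal C$ there is an algorithm $A$ with hypotheses in $\mathcal C^{(*)}$ such that $\mathrm{MB}(A,\mathcal C^{(K)},N)\le6d(Km+N)$ for all $K$ and $N$.*

The third algorithm covers the range between these two and shows that the exponent $2/(K+1)$ in Theorem 2.1 is the right one.

**Theorem 3.3** *Fix $K\ge2$. For all $2\le d\le m$ and $N\ge0$, with $\gamma=(d^KN/m)^{2/(K+1)}$,*
$$\mathrm{OPT}_K(d,m,N)=O\big(m+dN+m\cdot\min\{d,\ \gamma\log^7m\}\big).$$

**Remark 3.4** *BatchDeletion is efficient whenever closures and bases can be computed efficiently. We make no such claim for the other two algorithms. The third algorithm is given $N$.*

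**Proof of Theorem 3.1.** Let $M_i$ be the number of counterexamples of type $i$. Let $N_i$ of them be noisy, and let $W_i$ of them lie outside $C_i$. Then $W_1\le N_1$ and $W_{K+1}=M_{K+1}$.

Suppose a batch of type $i+1$ contains a correct counterexample outside $C_{i+1}$. By Fact 1.3, $S_i\not\subseteq C_i$ at that time, and $S_i$ only grows until the batch ends. So the deleted basis contains a point outside $C_i$. If the batch is never completed, such a point stays in $S_i$. Hence there are at most $W_i$ such batches.

This gives $W_{i+1}\le N_{i+1}+2dW_i$ for $i<K$, and $W_{K+1}\le N_{K+1}+W_K$. Therefore $M_{K+1}\le(2d)^{K-1}N$.

In the order of insertion each $S_i$ is a chain, so $|S_i|\le m$. Counting deletions gives $M_K\le m+dM_{K+1}$, and $M_i\le m+M_{i+1}/2$ for $i<K$. Thus $M_1+\dots+M_K\le2Km+2dM_{K+1}$. □

**Proof of Theorem 3.2.** We keep weighted copies of XInclusionExclusion, initially one copy of weight 1. Let $S$ be the set of labeled examples which are misclassified by less than a fraction $1/(2d)$ of the weight. Any $2d$ examples in $S$ are consistent with the hypothesis of some copy.

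Put $H_0=X$ and $H_i=\mathrm{CL}(\{x\in H_{i-1}:(x,\ell_i)\in S\})$. If $H_i=H_{i+1}\ne\emptyset$ for some $i\ge1$, the bases of the two generating sets contradict Lemma 1.2. So the sets $H_i$ decrease to $\emptyset$, and their nested difference is consistent with $S$. We propose this hypothesis.

A counterexample is not in $S$, so at least a fraction $1/(2d)$ of the weight misclassifies it. Each copy which does so is replaced by two copies, each with a quarter of its weight. One receives the counterexample and the other ignores it.

After $T$ mistakes the total weight is at most $e^{-T/(4d)}$. The copy which received the correct counterexamples and ignored the noisy ones has weight at least $4^{-(Km+N)}$. Hence $T\le6d(Km+N)$. □

### 3.1 Proof of Theorem 3.3

We learn each shell by a separate procedure, which runs through $n$ *windows*. In each window it holds a concept $H\in\mathcal C$ and receives at most $w$ points, each outside the current $H$. Within a window $H$ may only grow. Between windows it may change arbitrarily.

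Let $Y_s$ be the points received in window $s$. For $C\in\mathcal C$, window $s$ is *dirty* if $Y_s\not\subseteq C$. It is *unsafe* if its last concept $H$ is not contained in $C$.

**Lemma 3.5** *Let $\mathcal C$ be a $(d,m)$-class, $n=2^h\ge2$, $w\ge d$, $\Lambda\ge\log(2nw)$, $D\ge1$, $\rho>0$ and $0<\delta<1$. Assume that*
$$\eta:=\frac{2560\,d\Lambda^5}{\delta\rho^2}\le\delta.$$
*Then there is a deterministic procedure with the following properties.*

(a) *Every $C\in\mathcal C$ with at most $D$ dirty windows has at most $7\Lambda\rho D$ unsafe windows.*

(b) *The procedure receives at most $4m(1+\eta w/\delta)+3\delta nw$ points.*

We first derive the theorem. Let $\delta=1/(8K)$, $w=d/\delta$ and $\Lambda=2\log m$. Let $c\ge2560/\delta^2$ be a sufficiently large constant depending on $K$.

If $\gamma<1$, Theorem 3.1 gives $O(m)$ mistakes. If $4c\gamma\Lambda^7>d$, Theorem 3.2 gives the claimed bound. Otherwise put $\rho=d/(\Lambda\sqrt\gamma)$, and let $n$ be the least power of two with
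$$nw>cm\gamma\Lambda^7.\tag{3}$$
Then $n\ge2$, $2nw\le dm\le m^2$, and $\eta=2560\gamma\Lambda^7/(\delta d)\le\delta$. So Lemma 3.5 applies.

Cut the trials into windows of length $w$. The hypothesis is $\langle H_1,\dots,H_K\rangle$. Here $H_1=\mathrm{CL}(S_1)$, where $S_1$ collects the counterexamples of type 1 and loses a basis at the end of each window. For $2\le i\le K$, the concept $H_i$ is held by the procedure of Lemma 3.5 with parameter
$$D_i=2N(8\Lambda\rho)^{i-2}.$$
This procedure receives the counterexamples of type $i$.

Suppose the learner makes $nw$ mistakes. There are at most $m+dn=m+\delta nw$ counterexamples of type 1. Every window which ends with $H_1\not\subseteq C_1$ deletes a noisy example, so there are at most $N$ such windows.

By Fact 1.3, a window contains a counterexample of type $i$ outside $C_i$ only if it contains noise or is unsafe for shell $i-1$. By induction and (a), there are at most $D_i$ such windows for $2\le i\le K+1$. In particular, at most $wD_{K+1}$ counterexamples have type $K+1$. With (b) we get
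$$nw\le4Km(1+\eta w/\delta)+\tfrac38nw+2wN(8\Lambda\rho)^{K-1}.$$
Now $\eta w/\delta=O(\gamma\Lambda^7)$ and $dN(\Lambda\rho)^{K-1}=m\gamma$. Thus $nw=O(m\gamma\Lambda^7)$ with a constant independent of $c$. For large $c$ this contradicts (3). The learner therefore makes fewer than $nw\le2cm\gamma\Lambda^7$ mistakes. □

### 3.2 Proof of Lemma 3.5

The procedure keeps a distribution over guesses of the dirty windows. The next lemma shows that few guesses are needed once a small set of windows has been discarded.

**Lemma 3.6** *Let $\mathcal E$ be a non-empty union-closed family of subsets of a finite set $I$, and let $r,v\ge1$ be integers. There is a $U\subseteq I$ with $|U|\le64(r/v)\ln(2|\mathcal E|)$ such that the members of $\mathcal E$ of size at most $r$ shatter no $v$-element subset of $I\setminus U$.*

**Proof.** Take a maximal collection $S_1,\dots,S_M$ of disjoint $v$-element sets shattered by these members, and let $U$ be its union. Assume $M\ge1$, and put $k=\lfloor Mv/(8r)\rfloor+1$.

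For $j\in[k]$ draw $a_j\in[M]$ and $\xi_j\in\{0,1\}^v$ independently and uniformly. Let $E_j\in\mathcal E$ have size at most $r$ and characteristic vector $\xi_j$ on $S_{a_j}$. For $V\subseteq I$, let $\mathrm{dist}(V)$ be the sum over $j$ of the Hamming distance between $\xi_j$ and the characteristic vector of $V$ on $S_{a_j}$.

For $V=\bigcup_jE_j\in\mathcal E$ we have $\mathrm{dist}(V)\le\sum_{j\ne j'}|E_{j'}\cap S_{a_j}|$. The expectation of this sum is at most $k(k-1)r/M\le kv/8$. So with probability at least $1/2$ some $V\in\mathcal E$ has $\mathrm{dist}(V)\le kv/4$.

For a fixed $V$ this event has probability at most $e^{-kv/8}$, by Hoeffding's inequality. Hence $kv\le8\ln(2|\mathcal E|)$, and $|U|<8rk$ gives the lemma. □

*Guesses for an interval.* Put $\kappa=64d\Lambda^3/\delta$ and $\chi=8\Lambda\kappa$, so that $\eta=5\Lambda\chi/\rho^2$. Note that $h+1\le\Lambda$ and $\rho\ge1$.

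Let $I$ be a completed dyadic interval of $b$ windows, and let $E_I(C)$ be the set of its windows which are dirty for $C$. Since $\mathcal C$ is intersection-closed, these sets form a union-closed family $\mathcal E_I$ containing $\emptyset$. Each of them is determined by a basis of $C\cap\bigcup_{s\in I}Y_s$. So $|\mathcal E_I|\le(nw+1)^d$ and $\ln(2|\mathcal E_I|)\le d\Lambda$.

For each power of two $r\le b$ apply Lemma 3.6 with $v_r=\lceil\kappa r/b\rceil$. Let $U_I$ be the union of the resulting sets. Then $|U_I|\le\delta b/\Lambda$, so the union $U$ of all sets $U_I$ has at most $\delta n$ elements.

Let
$$\mathcal F_I=\{E\setminus U_I:\ E\in\mathcal E_I,\ |E|\le b/\rho\}.$$
We define a distribution $\pi_I$ on $\mathcal F_I$. For each $r$, spread mass $n^{-3}$ evenly over the members which arise from a set $E$ with $|E|\le r$. By Sauer's lemma [12] there are at most $(b+1)^{v_r-1}$ of these. Put the remaining mass, which is at least $1-n^{-2}$, on $\emptyset$.

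For $E\in\mathcal E_I$ with $|E|\le b/\rho$ we then have
$$\ln\frac1{\pi_I(E\setminus U_I)}\le\frac{\chi|E|}b+\frac1n.\tag{4}$$
This is clear if $E\subseteq U_I$. Otherwise let $r$ be the least power of two with $r\ge|E|$. Then $1\le v_r-1\le2\kappa|E|/b$, and the left side of (4) is at most $3\ln n+(v_r-1)\ln(b+1)\le4\Lambda(v_r-1)$.

*The procedure.* The binary expansion of $s-1$ cuts the windows before $s$ into dyadic intervals $I_1,\dots,I_t$ of decreasing length. Let $I'$ denote the $|I|$ windows following $I$. An interval $I$ which occurs in such a decomposition occurs exactly for $s\in I'$, always after the same longer intervals.

A *guess* for window $s$ is a tuple $F=(F_1,\dots,F_t)$ with $F_j\in\mathcal F_{I_j}$. It trusts the set of points
$$P_F=\bigcup_j\ \bigcup_{s'\in I_j\setminus(U_{I_j}\cup F_j)}Y_{s'}.$$
Put $\alpha=\rho D/n$ and $\tau=\alpha/w$. Given a distribution $\mu_s$ on the guesses, window $s$ is handled as in Figure 2.

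```
Start with the measure ν := μ_s and with Y := ∅. Repeat:
1. Hold H := CL({ x : ν{F : x ∉ CL(P_F ∪ Y)} ≤ τ }).
2. On receiving y ∉ H, choose a measure ν_y ≤ ν of mass exactly τ
   which is supported on {F : y ∉ CL(P_F ∪ Y)}.
3. Set ν := ν − ν_y and add y to Y.
```
Figure 2: One window of the procedure.

The concept $H$ only grows, because $\nu$ decreases and $Y$ grows. A guess $F$ *fails* if the last $H$ of the window is not contained in $\mathrm{CL}(P_F\cup Y_s)$. The set generating this $H$ has a basis of at most $d$ points, and at most $w\tau$ mass was subtracted from $\mu_s$. Hence
$$\mu_s\{F\text{ fails}\}\le d\tau+w\tau\le2\alpha.\tag{5}$$

It remains to define $\mu_s$. Write $F_{\le j}$ and $F_{<j}$ for initial segments of a guess. Let $z_s(F_{\le j})$ be the probability of failure under $\mu_s$, conditional on the initial segment $F_{\le j}$. With $\epsilon_I=\chi/(\rho|I|)$ we set
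$$\mu_s(F_j\mid F_{<j})\ \propto\ \pi_{I_j}(F_j)\prod_{s'\in I_j',\ s'<s}\big(1+\epsilon_{I_j}z_{s'}(F_{\le j})\big).\tag{6}$$
So failing guesses gain weight, and they gain it more slowly on longer intervals. In window $s$ the normalizing sum in (6) is multiplied by $1+\epsilon_{I_j}z_s(F_{<j})$.

*Proof of (a).* Let $I=I_j$. Compare the final weight of $F_j$ with the final normalizing sum, and use $\ln(1+\epsilon z)\ge\epsilon z/(1+\epsilon)$ for $0\le z\le1$. This gives
$$\sum_{s\in I'}z_s(F_{\le j})\le(1+\epsilon_I)\left(\sum_{s\in I'}z_s(F_{<j})+\frac1{\epsilon_I}\ln\frac1{\pi_I(F_j)}\right).\tag{7}$$
If $|I|\ge\rho$, then $\epsilon_I\le1/\Lambda$. If $|I|<\rho$, then $\mathcal F_I=\{\emptyset\}$ and the two sums in (7) are equal.

Fix $C$ with at most $D$ dirty windows. Call $I$ *heavy* if $|E_I(C)|>|I|/\rho$. The *true guess* has component $\emptyset$ on heavy intervals and $E_I(C)\setminus U_I$ on the others.

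Let $Z_k$ be the sum over all $s$ of $z_s$, evaluated at the components of the true guess on intervals of length at least $2^k$. By (5), $Z_h\le2\rho D$. Summing (7) over the intervals of length $2^k$ and using (4) gives
$$Z_k\le(1+1/\Lambda)\big(Z_{k+1}+\rho(D+1)\big).$$
Hence the true guess fails in $Z_0\le2e(h+1)\rho D\le6\Lambda\rho D$ windows.

The heavy intervals of any one length have total size at most $\rho D$. So at most $h\rho D$ windows have a heavy interval in their decomposition. In any other window which is not dirty, the true guess satisfies $P_F\cup Y_s\subseteq C$. Such a window is unsafe only if the true guess fails. This leaves at most $D+h\rho D+6\Lambda\rho D\le7\Lambda\rho D$ unsafe windows.

*Proof of (b).* Fix a run in which $M$ points are received. We use randomness to find a long chain among them.

We first construct a *path*, a random sequence of guesses whose $s$-th member has distribution $\mu_s$. The decomposition for $s+1$ consists of an initial segment of the decomposition for $s$ and one new interval. On a common interval $I_j$, (6) gives
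$$\mu_{s+1}(F_j\mid F_{<j})=\mu_s(F_j\mid F_{<j})\,\frac{1+\epsilon_{I_j}z_s(F_{\le j})}{1+\epsilon_{I_j}z_s(F_{<j})}.$$
This is a mixture of $\mu_s(\cdot\mid F_{<j})$, with weight $1/(1+\epsilon_{I_j}z_s(F_{<j}))$, and a residual distribution.

Go through the common intervals in order, and keep $F_j$ with probability equal to this weight. At the first component which is not kept, draw it from the residual distribution. Then draw all later components from their conditional distributions under $\mu_{s+1}$. If all components are kept, draw the component of the new interval $I$ from $\pi_I$.

The event that the components before $j$ are kept depends only on $F_{<j}$ and on independent coins. So on this event the old $F_j$ has distribution $\mu_s(\cdot\mid F_{<j})$. By induction on $j$, the new guess has distribution $\mu_{s+1}$.

Let $W$ be the union of all components of all guesses on the path. By (5), a redraw starts at $I_j$ with probability at most $2\alpha\epsilon_{I_j}$, and it adds at most $2|I_j|/\rho$ windows to $W$. A draw from $\pi_I$ adds at most $n^{-2}\cdot n/\rho$ windows in expectation. Since $\alpha n=\rho D$, we get
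$$\mathbf E|W|\le\frac{4\Lambda\chi\alpha n}{\rho^2}+\frac1\rho\le\eta\alpha n.\tag{8}$$

Put $\beta_s=\Pr[s\in W]$. Call window $s$ *good* if $s\notin U$ and $\beta_s\le\eta\alpha/\delta$. By (8) at most $2\delta n$ windows are not good.

In window $s$, a path with guess $F$ *claims* at most one of the received points, namely $y$ with probability $\nu_y(F)/\mu_s(F)$. (Repeated points are treated separately.) Each point is claimed with probability $\tau$. Let $p_y$ be the probability that $y$ is claimed and $s\notin W$. Then
$$\sum_{y\in Y_s}p_y\ge\tau|Y_s|-\beta_s.\tag{9}$$

Put $\sigma=\tau+\eta\alpha/\delta$, and take $k=\lceil1/(2\sigma)\rceil$ independent paths. Select a point $y\in Y_s$ if $s$ is good, some path claims $y$, and no path has $s$ in its set $W$.

The selected points form a chain in the order of their arrival. Indeed, let $y$ be claimed by a path with guess $F$, and let $Y$ be the earlier points of its window. All earlier selected points lie in $P_F\cup Y$, whereas $y\notin\mathrm{CL}(P_F\cup Y)$.

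A point $y$ in a good window is selected with probability at least $kp_y(1-(k-1)\sigma)\ge p_y/(4\sigma)$. This follows by considering the event that exactly one path claims it. No chain is longer than $m$, so (8) and (9) give
$$4\sigma m\ge\tau(M-2\delta nw)-\eta\alpha n.$$
Dividing by $\tau=\alpha/w$ and using $\eta\le\delta$ yields (b). □

### 3.3 Discussion and related results

The closest earlier results are those of [2] and [3]. As in [2], our adversary finds its counterexamples in two oppositely labeled sets with the same closure. There the noisy part of the game repeats one such pair, which forces only $O(d)$ mistakes per noisy example. BatchDeletion combines the incremental update of [2] with the deletion of bases used in [3] and in the PAC algorithm of [2].

The restriction to nested differences as hypotheses is essential, as it is for the lower bound in [2]. With arbitrary hypotheses, the conversions of Cesa-Bianchi, Freund, Helmbold and Warmuth [6] and of Auer and Long [4] turn a noise-free bound $M_0$ into $O(M_0+N)$. Such learners are optimal up to a constant factor for all $N$ at once.

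Theorem 3.2 uses the splitting of copies from these conversions. It also uses the method of following all nearly unanimous votes, as in Balcázar, Castro, Guijarro and Simon [5] and Hanneke, Livni and Moran [9]. This method multiplies the noise-free bound by a factor of order $d$. For nested differences that factor is avoidable when there is no noise. Corollary 2.3 shows that for $K\ge2$ and $m\ge d^{3K}$ it is unavoidable in general if a noisy counterexample is to cost only $O(d)$ mistakes.

In Lemma 3.5, inequality (7) is the usual multiplicative-weights estimate [11]. Raising the weight of violated guesses follows Clarkson [7]. The lazy redrawing of paths is similar to the shrinking dartboard of Geulen, Vöcking and Winkler [8].

## 4 Conclusion

For deterministic learners which propose nested differences, and a fixed number $K\ge2$ of target shells, we determined how far Auer's on-line bound can be improved when the VC-dimension is small. With an additive term $O(m)$, a noisy counterexample costs $\Theta(\min\{m,d^K\})$ mistakes in the worst case over classes. For large $d$ and $m\ge d^{3K}$ we obtained the optimal mistake bound for every $N$, up to a factor polylogarithmic in $m$.

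It remains open to remove this factor, to find the full trade-off for smaller $m$ or growing $K$, and to achieve Theorem 3.3 efficiently.
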